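\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage[dvipsnames]{xcolor}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=MidnightBlue,citecolor=MidnightBlue,urlcolor=RoyalBlue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\ip}[2]{\langle{#1},{#2}\rangle}
\newcommand{\eps}{\varepsilon}

\title{Same-sample gradient differences adapt to H\"older-smoothness,\\ geometry and noise for convex composite objectives}
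\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We determine, up to absolute constants, the oracle complexity of convex composite problems whose first term is an expectation of convex losses, has gradient variance at most $\sigma^2$, and is $\nu$-H\"older-smooth in a seminorm $\norm{S\,\cdot\,}$, with $\nu\in[0,1]$. If a minimizer lies within distance $R$, reaching accuracy $\eps$ with probability $3/4$ takes $\Theta(N+\sigma^2R^2/\eps^2)$ stochastic gradients, where $N$ is an explicit function of $\nu$, $R$, $\eps$ and the singular values of $S$. The upper bound is attained by one proximal method, which is given $R$, $\eps$ and its budget, but not $S$, $\nu$ or $\sigma$. It accumulates differences of two gradients of the same sample. The lower bound holds for all randomized methods. We also show that the second evaluation of a sample cannot be avoided in general: on a class with $\nu=0$ in dimension $d$, our method needs $\bigO(d\log d)$ gradients, while every method that evaluates each sample once needs $\Omega((d/\log d)^{9/8})$.
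\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi} builds its metric from the gradients it has observed. Three kinds of adaptivity are sought from such a mechanism: to the degree of smoothness of the objective, to the directions in which the objective is curved, and to the amount of noise. We study the three together for the composite problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}F(x):=f(x)+\varphi(x),\qquad f(x)=\E f(x,\xi).
\end{equation}

\noindent
\citet{source} showed that AdaGrad already fails at the first task. Moving an affine term from $f$ to $\varphi$ leaves $F$ unchanged, but it inflates the accumulator and can bring the rate arbitrarily close to $n^{-1/2}$. They asked what should be accumulated instead, and pointed to gradient mappings and to successive gradient differences. The aim of this paper is to find a rule whose complexity cannot be improved, even by a method that is told the smoothness, the geometry and the noise level in advance. \\

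\noindent
Given $S\in\R^{d\times d}$, $\nu\in[0,1]$, $\sigma\ge0$ and $R>0$, we denote by $\mathcal P(S,\nu,\sigma,R)$ the class of problems \eqref{eq:problem}, with starting point $x_0$, that satisfy the following conditions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item $\varphi\in\Gamma_0(\R^d)$, $x_0\in\dom\varphi$, and $F$ has a minimizer $x_\star$ with $\norm{x_\star-x_0}\le R$.
\item Each loss $f(\cdot,\xi)\colon\R^d\to\R$ is convex, with a jointly measurable subgradient $g(x,\xi)$. For every $x$, the means $f(x)$ and $g(x):=\E g(x,\xi)$ are finite and $\E\norm{g(x,\xi)-g(x)}^2\le\sigma^2$.
\item For every $x,h\in\R^d$, $\ f(x+h)\le f(x)+\ip{g(x)}{h}+\norm{Sh}^{1+\nu}$.
\end{enumerate}
Condition (A3) concerns only the mean $f$. It holds with $S=L^{1/(1+\nu)}I$ if $\nabla f$ is $\nu$-H\"older with constant $L$, and with $\nu=0$ and $S=2GI$ if $f$ is $G$-Lipschitz. If $s_1\ge\dots\ge s_d$ are the singular values of $S$ and $\eps>0$, we set
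\begin{equation}\label{eq:N}
t_m:=\frac{R}{\eps^{\frac1{1+\nu}}\,m^{\frac{1+3\nu}{2+2\nu}}},
\qquad
N:=\min\Big\{m\in\{1,2,\dots\}\ \Big|\ \sum_{i=1}^d\log_+(t_ms_i)\le m\Big\}.
\end{equation}

\noindent
Geometry and noise call for opposite treatments. Fast methods for anisotropic problems, such as cutting-plane methods, let a single gradient reshape the metric, so they need each gradient to be accurate. Optimal methods for noisy problems rely only on averages. Making every gradient accurate by minibatching would multiply the two costs. The question is whether they can be added instead. \\

\noindent
\textbf{Contributions. }We give a proximal method that receives only $R$, $\eps$ and a budget $n$, besides $\varphi$ and $x_0$. On every class $\mathcal P(S,\nu,\sigma,R)$ it returns an $\eps$-minimizer with probability at least $3/4$, as soon as $n$ exceeds an absolute constant times
\begin{equation}\label{eq:law}
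N+\frac{\sigma^2R^2}{\eps^2}
\end{equation}
(Theorem~\ref{thm:upper}). For every choice of the parameters, no randomized method can improve on \eqref{eq:law} by more than an absolute constant (Theorem~\ref{thm:lower}). For example, in terms of the Frobenius norm of $S$, the accuracy attainable with budget $n$ is
\[
\bigO\bigg(\frac{(R\norm S_F)^{1+\nu}}{n^{1+2\nu}}+\frac{\sigma R}{\sqrt n}\bigg).
\]
The method evaluates some samples at two points. Theorem~\ref{thm:single} shows that this is essential: for $\nu=0$, methods that evaluate each sample once can be forced to exceed \eqref{eq:law} by a power of $d$. The noise in this example is a random affine term, a stochastic counterpart of the term used by \citet{source}. All bounds count oracle calls only, and the constants are large and not optimized. \\

\noindent
\textbf{Related works. }\citet{nesterov} obtained the rate $n^{-(1+3\nu)/2}$ without knowledge of $\nu$, taking $\eps$ as an input as we do. Optimal bounds that add a deterministic term and $\sigma R/\sqrt n$ go back to \citet{lan}. Scalar stepsizes driven by gradient differences make them adaptive \citep{kavis,joulani,rodomanov}; see also \citet{diff} and, for gradient mappings, \citet{wang}. \citet{kovalev} analyzes preconditioned stochastic methods under a matrix H\"older condition of the form (A3). In these works the exponent of the deterministic term is at most $(1+3\nu)/2$.

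Faster rates are known with exact gradients. \citet{liu} exploit spectral decay for quadratics and under a Lipschitz Hessian, \citet{gladin} adapts a cutting-plane method to the dimension spanned by the gradients, and the preprint \citet{alldim} treats isotropic classes in all dimensions. With noise, the closest work is \citet{marsden}. For Lipschitz functions, they prove a bound that is additive up to logarithms when the noise is isotropic, and the bound $\widetilde\bigO(d+d\sigma^2R^2/\eps^2)$ under bounded variance. They ask whether $\widetilde\bigO(d+\sigma^2R^2/\eps^2)$ is possible. By our results the answer is no for a general unbiased oracle, and yes for convex losses that can be evaluated twice.

Several ingredients are borrowed. Dilating the metric along a gradient difference is the idea of the $r$-algorithm \citep{shor}, and same-sample differences are standard in stochastic quasi-Newton methods \citep{schraudolph}. Our steps are of accelerated mirror-prox type \citep{mirrorprox,kavis}. Deleting a rank-one update once the iterate has moved far along it is the device of \citet{gupta} for online inverse optimization, and is related to the removal of cuts in \citet{atkinson}. The lower bounds build on the bisection functions of \citet{ny} and \citet{braun}, the local smoothing of \citet{guzman}, and the random chain of \citet{parallel}. \\

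\noindent
\textbf{Notation. }$\Gamma_0(\R^d)$ is the set of proper closed convex functions, $F_\star:=\min F$, and $\log_+:=\max\{\log,0\}$. For $W\succ0$ we write $\norm h_W^2:=\ip{Wh}{h}$. The letters $c,C$ denote positive absolute constants. A method knows $\varphi$ and $x_0$, and may be randomized. In one \emph{call} it chooses a point $x$ and either a fresh sample $\xi$ or an earlier one, and it receives $f(x,\xi)$ and $g(x,\xi)$. It is \emph{single-use} if every call takes a fresh sample. It \emph{solves} a class if, on each problem of the class, its output $\hat x$ satisfies $F(\hat x)-F_\star\le\eps$ with probability at least $3/4$. Since the exponent of $m$ in \eqref{eq:N} is at least $1/2$,
\begin{equation}\label{eq:decay}
(\forall\,n\ge m\ge1)\qquad t_n\le t_m\sqrt{m/n}.
\end{equation}

\section{An accumulation rule for composite problems}

Fix $R,\eps>0$ and an integer $n\ge16$, and set
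\[
\beta:=10^{-3},\qquad \delta:=\frac{R}{\sqrt{\beta n}},\qquad r:=4\delta,\qquad \bar A:=\frac{50R^2}{\eps},\qquad \eta:=\frac{256\bar A}{n^2}.
\]
Let $H$ be the Huber function: $H(t)=t^2/2$ if $\abs t\le r$, and $H(t)=r\abs t-r^2/2$ otherwise. The method keeps two points $z,\bar x\in\dom\varphi$, a weight $A\ge0$, and a list $\mathcal E$ of affine functions. The list defines
\[
\omega(p):=\frac12\norm p^2+\sum_{e\in\mathcal E}H(e(p)),\qquad W:=I+\sum_{e\in\mathcal E}\nabla e\,\nabla e^\top,
\]
and the Bregman distance $D(p,z):=\omega(p)-\omega(z)-\ip{\nabla\omega(z)}{p-z}$. Initially $z=\bar x=x_0$, $A=0$, and $\mathcal E$ is empty. An iteration draws three independent samples $\xi,\xi',\tilde\xi$ and makes four calls.

\begin{enumerate}
\item Let $a>0$ solve $a^2=\eta(A+a)$. Set $\theta:=a/(A+a)$, $x:=(1-\theta)\bar x+\theta z$, and $g:=g(x,\xi)$.
\item Let $P(b):=\argmin_p\{b\ip gp+b\varphi(p)+\frac12\norm{p-z}_W^2\}$. Take the largest $b\in\left]0,a\right]$ such that $\norm{P(b)-z}_W\le\delta$, and set $z':=P(b)$ and $x':=(1-\theta)\bar x+\theta z'$.
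\item Set $g':=g(x',\xi')$, $y:=g'-g$, and $\kappa:=\min\{b,\ \beta\delta/\norm y_{W^{-1}}\}$, with $\kappa:=b$ if $y=0$.
\item Set $\tilde g:=g(x,\tilde\xi)$, $\tilde g':=g(x',\tilde\xi)$, $\tilde y:=\tilde g'-\tilde g$, and
\[
z^+:=\argmin_p\Big\{\kappa\ip{\tilde g+\tfrac12\tilde y}{p}+\kappa\varphi(p)+D(p,z)\Big\},\qquad A^+:=A+\kappa,\qquad \bar x^+:=\frac{A\bar x+\kappa z'}{A^+}.
\]
\item Delete from $\mathcal E$ every $e$ with $\abs{e(z^+)}>r/2$. Append the function $p\mapsto\frac{\kappa}{2r}\ip{\tilde y}{p-z^+}$.
\end{enumerate}
The method returns $\bar x$ as soon as $A\ge\bar A$, and after $n$ iterations at the latest. \\

\noindent
The map $P$ is continuous and $P(b)\to z$ as $b\downarrow0$, so $b$ is well defined. Each iteration is of exactly one of three types:
\begin{itemize}
\item \emph{full}, if $\kappa=a$;
\item \emph{clipped}, if $\kappa=b<a$, in which case $\norm{z'-z}_W=\delta$;
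\item \emph{curved}, if $\kappa<b$, in which case $\kappa\norm y_{W^{-1}}=\beta\delta$.
\end{itemize}
In every iteration $A<\bar A$, $a\le\eta+\sqrt{\eta A}$ and $a\theta=\eta$. Hence
\begin{equation}\label{eq:a}
\kappa\le a\le\bar a:=\frac{32\bar A}{n},\qquad \kappa\theta^\nu\le\eta^\nu\bar a^{1-\nu}\le\frac{256\bar A}{n^{1+\nu}}.
\end{equation}

\begin{proposition}[The Bregman distance]\label{prop:D}
At the beginning of every iteration, for all $q\in\R^d$ and $\alpha\in[0,2\delta]$,
\[
D(z+q,z)\ge\tfrac12\norm q^2\qquad\text{and}\qquad D(z+q,z)\ge\alpha\norm q_W-\tfrac12\alpha^2.
\]
\end{proposition}

\begin{proof}
The first bound follows from the convexity of $H$. By Step~5, $\abs{e(z)}\le r/2$ for every $e\in\mathcal E$. If $\norm h_W=1$ and $0\le t\le r/2=2\delta$, then $\abs{e(z+th)}\le r$ for every $e$, so that $D(z+th,z)=t^2/2$. The function $t\mapsto D(z+th,z)$ is convex and differentiable, and hence lies above its tangent at $t=\alpha$.
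\end{proof}

\begin{proposition}[Size of a gradient difference]\label{prop:holder}
Assume {\rm(A2)} and {\rm(A3)}. Let $x,x'\in\R^d$, $y^\circ:=g(x')-g(x)$, and let $B>0$ satisfy $\ip{y^\circ}{x'-x}\le B$. Then
\[
(\forall\,h\in\R^d)\qquad\abs{\ip{y^\circ}{h}}\le2B^{\frac{\nu}{1+\nu}}\norm{Sh}.
\]
\end{proposition}

\begin{proof}
Since $g(\cdot)$ is a subgradient of $f$, we have
\[
f(x)+\ip{g(x)}{x'-x}+\ip{g(x')}{x+h-x'}\le f(x+h)\le f(x)+\ip{g(x)}{h}+\norm{Sh}^{1+\nu}.
\]
Thus $\ip{y^\circ}{h}\le B+\norm{Sh}^{1+\nu}$ for every $h$. If $Sh\ne0$, rescale $\pm h$ so that $\norm{Sh}^{1+\nu}=B$. If $Sh=0$, let the scale tend to infinity.
\end{proof}

\begin{remark}
Transferring an affine term between $f$ and $\varphi$ changes neither $y$ and $\tilde y$ nor the two subproblems. The iterates are therefore unaffected by the operation that slows AdaGrad down.
\end{remark}

\section{Analysis of the upper bound}

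Fix a problem in $\mathcal P(S,\nu,\sigma,R)$. We measure the noise of an iteration by
\[
\zeta:=\norm{g-g(x)}+\norm{g'-g(x')}+\norm{\tilde g-g(x)}+\norm{\tilde g'-g(x')}.
\]
Each sample is independent of the points at which it is evaluated. Hence $\E_z\zeta^2\le16\sigma^2$, where $\E_z$ denotes expectation given the previous iterations. We use the potential
\[
\Phi:=A\big(F(\bar x)-F_\star\big)+D(x_\star,z)+\sum_{e\in\mathcal E}\big(r\abs{e(x_\star)}-H(e(x_\star))\big).
\]
Expanding $D$ gives $\Phi=A(F(\bar x)-F_\star)+\frac12\norm{z-x_\star}^2+\sum_{e\in\mathcal E}\psi_e(z)$, where
\begin{equation}\label{eq:psi}
\psi_e(z):=r\abs{e(x_\star)}-H(e(z))-H'(e(z))\big(e(x_\star)-e(z)\big)\ \ge\ \tfrac12\min\{\abs{e(z)},r\}^2.
\end{equation}
The inequality holds because $\abs{H'}\le r$ and $tH'(t)-H(t)=\frac12\min\{\abs t,r\}^2$. In particular $\Phi\ge0$, and initially $\Phi\le R^2/2$.

\begin{lemma}[One iteration]\label{lem:step}
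Let $\chi$ be the number of functions deleted in an iteration, plus one if the iteration is clipped. Then the new potential $\Phi^+$ satisfies
\[
\E_z\Big[\Phi^++\frac{\delta^2}{3}\chi\Big]\le\Phi+4\beta\delta^2+\frac{64\bar a^2\sigma^2}{\beta}.
\]
\end{lemma}

\begin{proof}
Set $u:=z'-z$, $q:=z^+-z$, $\rho:=\kappa/b\le1$ and $\tilde F:=f(\cdot,\tilde\xi)+\varphi$. Define
\[
\tau:=\frac{F(x')-(1-\theta)F(\bar x)}{\theta},\qquad\tilde\tau:=\frac{\tilde F(x')-(1-\theta)\tilde F(\bar x)}{\theta}.
\]
We have $A^+\bar x^+=A(1-\kappa/a)\bar x+(\kappa/\theta)x'$, with nonnegative coefficients whose sum is $A^+$. Since $A/a=(1-\theta)/\theta$, convexity gives
\begin{equation}\label{eq:avg}
A^+\big(F(\bar x^+)-F_\star\big)\le A\big(F(\bar x)-F_\star\big)+\kappa(\tau-F_\star).
\end{equation}

Consider the two convex minorants of $\tilde F$
\[
\ell_1(p):=f(x,\tilde\xi)+\ip{\tilde g}{p-x}+\varphi(p),\qquad \ell_2(p):=f(x',\tilde\xi)+\ip{\tilde g'}{p-x'}+\varphi(p).
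\]
We have $\ell_2(x')=\tilde F(x')$. The subgradient inequality at $x'$, together with $x'-x=\theta u$, gives $\ell_1(x')\ge\tilde F(x')-\theta\ip{\tilde y}{u}$. Moreover, $\ell_i(x')\le(1-\theta)\tilde F(\bar x)+\theta\ell_i(z')$ for $i=1,2$. Therefore $\ell_2(z')\ge\tilde\tau$ and $\ell_1(z')\ge\tilde\tau-\ip{\tilde y}{u}$. From $\tilde F\ge\max\{\ell_1,\ell_2\}$ we deduce
\begin{equation}\label{eq:two}
\tilde F(x_\star)\ge\tilde\tau-\ip{\tilde y}{u}+\ip{\tilde g}{x_\star-z'}+\varphi(x_\star)-\varphi(z')+\max\{0,\ip{\tilde y}{x_\star-z}\}.
\end{equation}
The last term is at least $\frac12\ip{\tilde y}{x_\star-z^+}+\frac12\abs{\ip{\tilde y}{x_\star-z^+}}-\abs{\ip{\tilde y}{q}}$. The optimality conditions for $z^+$ and $z'$ give
\begin{align*}
\kappa\big[\ip{\tilde g+\tfrac12\tilde y}{x_\star-z^+}+\varphi(x_\star)-\varphi(z^+)\big]&\ge D(x_\star,z^+)-D(x_\star,z)+D(z^+,z),\\
\kappa\big[\ip{g}{z^+-z'}+\varphi(z^+)-\varphi(z')\big]&\ge\rho\norm u_W^2-\rho\norm u_W\norm q_W.
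\end{align*}
We multiply \eqref{eq:two} by $\kappa$ and insert these bounds, obtaining
\begin{equation}\label{eq:Q}
\kappa\big(\tilde\tau-\tilde F(x_\star)\big)+D(x_\star,z^+)-D(x_\star,z)+\frac\kappa2\abs{\ip{\tilde y}{x_\star-z^+}}\le Q,
\end{equation}
where
\[
Q:=\kappa\abs{\ip{\tilde y}{u}}+\kappa\abs{\ip{\tilde y}{q}}+\kappa\norm{\tilde g-g}\norm{q-u}-\rho\norm u_W^2+\rho\norm u_W\norm q_W-D(z^+,z).
\]

Now $\kappa\norm y_{W^{-1}}\le\beta\delta$ and $\norm u\le\norm u_W\le\delta$, while $\norm{\tilde y-y}$ and $\norm{\tilde g-g}$ are at most $\zeta$. With $\Delta:=2\bar a\zeta$, this gives
\[
Q\le\beta\delta^2+\Delta\delta-\rho\norm u_W^2+\Big[\Delta\norm q-\tfrac14D(z^+,z)\Big]+\Big[(\rho\norm u_W+\beta\delta)\norm q_W-\tfrac34D(z^+,z)\Big].
\]
We apply Proposition~\ref{prop:D} with $\alpha=\frac43(\rho\norm u_W+\beta\delta)\le2\delta$. The first bracket is at most $2\Delta^2$. The second is at most $\frac23(\rho\norm u_W+\beta\delta)^2\le\frac23\rho\norm u_W^2+2\beta\delta^2$. Since $\Delta\delta\le\beta\delta^2+\Delta^2/(4\beta)$,
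\begin{equation}\label{eq:Qbound}
Q\le4\beta\delta^2+\frac{\Delta^2}{\beta}-\frac\rho3\norm u_W^2.
\end{equation}

In a clipped iteration $\rho\norm u_W^2=\delta^2$. By \eqref{eq:psi}, each deletion lowers the potential by at least $r^2/8=2\delta^2$. The appended function vanishes at $z^+$, so it raises the potential by exactly $\frac\kappa2\abs{\ip{\tilde y}{x_\star-z^+}}$. Hence \eqref{eq:avg}, \eqref{eq:Q} and \eqref{eq:Qbound} yield
\[
\Phi^++\frac{\delta^2}{3}\chi\le\Phi+4\beta\delta^2+\frac{\Delta^2}{\beta}+\kappa\big[(\tau-F_\star)-(\tilde\tau-\tilde F(x_\star))\big].
\]
The quantities $\kappa,\theta,x',\bar x$ do not depend on $\tilde\xi$, so the last term has mean zero with respect to $\tilde\xi$. We integrate first over $\tilde\xi$ and then over $\xi,\xi'$, and use $\E_z\Delta^2\le64\bar a^2\sigma^2$.
\end{proof}

\noindent
We call an iteration \emph{quiet} if $\bar a\zeta\le\beta\delta/5$.

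\begin{lemma}[Few differences survive]\label{lem:det}
Suppose that $3200\sqrt{N/n}\le\beta/40$. In every run, at most $400N/\beta^2$ iterations are curved, quiet, and such that the function they append is never deleted.
\end{lemma}

\begin{proof}
Let $M$ have the eigenvectors of $S^\top S$ and the eigenvalues $\max\{1,t_N^2s_i^2\}$. Then $M\succeq I$, $t_N\norm{Sh}\le\norm h_M$ for every $h$, and $\log\det M\le2N$.

Consider a curved quiet iteration. Let $y^\circ:=g(x')-g(x)$, and let $v:=\kappa\tilde y/(8\delta)$ be the gradient of the appended function. Both $\kappa y/(8\delta)$ and $v^\circ:=\kappa y^\circ/(8\delta)$ are within Euclidean distance $\beta/40$ of $v$. Since $W\succeq I$,
\begin{equation}\label{eq:long}
\norm v_{W^{-1}}\ge\frac\beta8-\frac\beta{40}=\frac\beta{10}.
\end{equation}
Similarly $\kappa\norm{y^\circ}_{W^{-1}}\le\frac65\beta\delta\le\delta$, and so $\ip{y^\circ}{x'-x}\le\theta\delta^2/\kappa$. Proposition~\ref{prop:holder}, the bounds \eqref{eq:a} and $\delta\ge R/\sqrt n$ give, for every $h$,
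\[
\abs{\ip{v^\circ}{h}}\le\frac14\big(\kappa\theta^\nu\delta^{\nu-1}\big)^{\frac1{1+\nu}}\norm{Sh}
\le\frac14\bigg(\frac{12800R^{1+\nu}}{\eps\,n^{(1+3\nu)/2}}\bigg)^{\frac1{1+\nu}}\norm{Sh}\le3200\,t_n\norm{Sh}.
\]
By \eqref{eq:decay}, $\norm{v^\circ}_{M^{-1}}\le\beta/40$, and hence $\norm v_{M^{-1}}\le\beta/20$.

Let $v_1,\dots,v_K$ be the vectors of the iterations in the statement, in chronological order, and set $V_j:=I+\sum_{i\le j}v_iv_i^\top$. When $v_j$ is created, $v_1,\dots,v_{j-1}$ are in the list, so $W\succeq V_{j-1}$. By \eqref{eq:long},
\[
\det V_j=\big(1+\norm{v_j}^2_{V_{j-1}^{-1}}\big)\det V_{j-1}\ge\big(1+\beta^2/100\big)\det V_{j-1}.
\]
On the other hand,
\[
\log\det V_K\le\log\det\Big(M+\sum_{j}v_jv_j^\top\Big)\le\log\det M+\sum_j\norm{v_j}_{M^{-1}}^2\le2N+\frac{K\beta^2}{400}.
\]
Since $\log(1+\beta^2/100)\ge3\beta^2/400$, we conclude that $K\beta^2/200\le2N$.
\end{proof}

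\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that the method with inputs $R,\eps,n$ solves, with at most $4n$ calls, every class $\mathcal P(S,\nu,\sigma,R)$ for which
\[
n\ge C\Big(N+\frac{\sigma^2R^2}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
For $C$ large enough, Lemma~\ref{lem:det} applies, $400N/\beta^2<n/2$, and $\bar a\sigma\le\beta\delta/200$. Let $\Phi_{\rm end}$ be the final potential and let $X$ be the sum of $\chi$ over the run. Summing Lemma~\ref{lem:step} over the executed iterations gives
\[
\E\Big[\Phi_{\rm end}+\frac{\delta^2}3X\Big]\le\frac{R^2}2+5\beta\delta^2n\le6R^2.
\]
Thus, with probability at least $7/8$,
\begin{equation}\label{eq:good}
\Phi_{\rm end}\le48R^2\qquad\text{and}\qquad X\le144\beta n\le n/4.
\end{equation}
Each iteration fails to be quiet with conditional probability at most $400\bar a^2\sigma^2/(\beta\delta)^2\le1/100$. Hence, with probability at least $7/8$, at most $n/8$ iterations are not quiet.

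Suppose that both events hold and, by contradiction, that the final weight is smaller than $\bar A$. Then $n$ iterations are executed. A full iteration increases $\sqrt A$ by at least $a/(2\sqrt{A+a})=8\sqrt{\bar A}/n$, so at most $n/8$ iterations are full. By \eqref{eq:good}, at least $n-n/8-n/8-n/4=n/2$ iterations are curved and quiet and append a function that is never deleted. This contradicts Lemma~\ref{lem:det}. Therefore the final weight is at least $\bar A$, and $F(\bar x)-F_\star\le\Phi_{\rm end}/\bar A\le\eps$.
\end{proof}

\begin{corollary}[Explicit bounds]\label{cor:explicit}
In Theorem~\ref{thm:upper}, after enlarging $C$, one may replace $N$ by either of
\[
1+\bigg(\frac{(R\norm S_F)^{1+\nu}}{\eps}\bigg)^{\frac1{1+2\nu}}
\qquad\text{and}\qquad
1+d\log\Big(1+\frac Td\Big),\quad\text{where }T:=\bigg(\frac{(Rs_1)^{1+\nu}}{\eps}\bigg)^{\frac2{1+3\nu}}.
\]
\end{corollary}

\begin{proof}
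Since $\log_+t\le t^2$, the inequality in \eqref{eq:N} holds whenever $t_m^2\norm S_F^2\le m$. This gives the first bound. The sum in \eqref{eq:N} is also at most $d\log_+(T/m)$. Hence $N\le1+T$ and, if $T>d$, $N\le1+d+d\log(T/d)$. This gives the second.
\end{proof}

\begin{remark}[Minibatches]
An average of $B$ independent losses is a convex loss with variance at most $\sigma^2/B$. With $B=1+\lfloor\sigma^2R^2/(\eps^2N)\rfloor$, the method therefore needs only $\bigO(N)$ iterations, while the total number of gradients remains of order \eqref{eq:law}. As an example, consider logistic regression with any $\varphi$ and a feature vector $w$ such that $\E\norm w^2\le1$. One can take $\nu=1$, $\sigma=1$ and $S^\top S=\E\,ww^\top$. For $\eps\le\min\{1,R^2\}$, a suitable batch size then gives $\bigO((R^2/\eps)^{1/3})$ iterations and $\bigO(R^2/\eps^2)$ gradients. The bound of \citet{lan} for accelerated stochastic gradient descent gives $\bigO((R^2/\eps)^{1/2})$ iterations.
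\end{remark}

\section{Analysis of the lower bound}

The hard function for the term $N$ is a smoothed maximum of one-dimensional bisection problems. After smoothing, one call reveals all the pieces that are nearly maximal. We give the pieces memoryless random offsets, so that a call reveals few new pieces on average, whatever the method has learned before.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $d,S,\nu,\sigma,R,\eps$, every method that solves $\mathcal P(S,\nu,\sigma,R)$ with at most $n$ calls satisfies
\[
n+1\ge c\Big(N+\frac{\sigma^2R^2}{\eps^2}\Big).
\]
\end{theorem}

\begin{proof}
We take $x_0=0$ and, after a rotation, assume that $\norm{Sh}^2=\sum_is_i^2h_i^2$.

\smallskip\noindent
\emph{The noise term.} Let $\sigma>0$, let $\varphi$ be the indicator function of the ball of radius $R$, and let $f(x,\xi)=\xi x_1$ with $\xi\sim\mathcal N(\pm2\eps/R,\sigma^2)$. Both problems belong to the class, and an $\eps$-minimizer identifies the sign. The two laws of $n$ samples must therefore be at total variation distance at least $1/2$. Pinsker's inequality bounds this distance by $2\eps\sqrt n/(\sigma R)$, so $n\ge\sigma^2R^2/(16\eps^2)$.

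\smallskip\noindent
\emph{Construction for the term $N$.} From now on $\varphi=0$ and there is no noise. We may assume that $m:=\lfloor(N-1)/2^{16}\rfloor\ge1$, and it suffices to show that $n+1\ge m/6$. Let $k$ be the minimum of $m$ and the number of indices with $t_{N-1}s_i>1$. For $i\le k$ set $J_i:=\lceil\log_{32}(t_{N-1}s_i)\rceil\ge1$. Then
\begin{equation}\label{eq:depth}
\sum_{i\le k}J_i\ge m\qquad\text{and}\qquad t_ms_i\ge256\,t_{N-1}s_i\ge8\cdot32^{J_i}.
\end{equation}
The first bound is clear if $k=m$, and follows from the minimality of $N$ otherwise. The second follows from \eqref{eq:decay}. For $i\le k$ and $j\le J_i$, set
\[
\mu:=\frac\eps m,\qquad G:=\tfrac12\mu^{\frac\nu{1+\nu}},\qquad\rho_i:=\frac{12\cdot32^{J_i}\eps}{G},\qquad\lambda_{ij}:=\tfrac13G\rho_i16^{-j}\ge4J_i\eps.
\]
For each $i\le k$ we draw an infinite sequence of symbols. All symbols are independent, equal to $+1$ and to $-1$ with probability $1/(2m)$ each, and to $0$ otherwise. Let $T_{ij}$ and $\epsilon_{ij}$ be the position and the value of the $j$th nonzero symbol of the $i$th sequence. Set $c_{i1}:=0$, $c_{i,j+1}:=c_{ij}-\epsilon_{ij}\rho_i4^{-j}$ and, for $w\in\R^k$,
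\begin{gather*}
p_{ij}(w):=\lambda_{ij}+\epsilon_{ij}G4^{-j}(w_i-c_{ij})-\mu T_{ij},\qquad U_{ij}(w):=\lambda_{ij}+G4^{-j}\abs{w_i-c_{ij}},\\
\psi(w):=\max\Big\{-4\eps,\ \max_{i\le k,\,j\le J_i}p_{ij}(w)\Big\}.
\end{gather*}
Since $\frac1{48}+\frac14\le\frac13$, we have $U_{i,j+1}\le U_{ij}$. Let $\psi_\gamma(w):=\min_v\{\psi(v)+\norm{v-w}^2/(2\gamma)\}$, with $\gamma:=\mu/(2G^2)$, and define $f(x):=\psi_\gamma(s_1x_1,\dots,s_kx_k)$.

The function $\psi$ is convex and $G$-Lipschitz. Hence $\psi-\mu/4\le\psi_\gamma\le\psi$, and $\psi_\gamma$ is $G$-Lipschitz with a $(1/\gamma)$-Lipschitz gradient. Its linearization error along $h$ is at most
\[
\min\Big\{2G\norm h,\ \frac{G^2}{\mu}\norm h^2\Big\}\le2G^{1+\nu}\mu^{-\nu}\norm h^{1+\nu}\le\norm h^{1+\nu},
\]
which proves (A3). Next, let $w_i^\star:=c_{i,J_i+1}$. Then $\epsilon_{ij}(w_i^\star-c_{ij})\le-\frac23\rho_i4^{-j}$, so $p_{ij}(w^\star)\le-\lambda_{ij}\le-4\eps$. Thus $w^\star$ minimizes $\psi$ and $\psi_\gamma$, with value $-4\eps$. Since $\eps/G=2R/(t_m\sqrt m)$, \eqref{eq:depth} gives $\abs{w_i^\star}/s_i\le\rho_i/(3s_i)\le R/\sqrt m$, which proves (A1).

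\smallskip\noindent
\emph{Answering the calls.} We read each sequence from left to right, only as far as needed. The piece $p_{ij}$ is \emph{known} once position $T_{ij}$ has been read. Let $\psi'$ be the maximum of $-4\eps$ and the known pieces, and consider a call at the point $w$. If $t-1$ symbols of sequence $i$ have been read, and $j-1<J_i$ of them are nonzero, we give the sequence the \emph{score} $U_{ij}(w)-\mu t$. If all its pieces are known, its score is $-\infty$. Reading a symbol lowers the score of its sequence by at least $\mu$. Moreover, each unknown piece $p_{il}$ satisfies
\begin{equation}\label{eq:score}
\max\{p_{il}(w),\ \lambda_{il}-\mu T_{il}\}\le U_{il}(w)-\mu T_{il}\le\text{score of sequence }i.
\end{equation}
As long as the largest score exceeds $\psi'(w)-\mu$, we read the next symbol of a sequence with the largest score.

When this procedure stops, all unknown pieces are at most $\psi'(w)-\mu$ at $w$. Hence $\psi=\psi'$ on the ball with center $w$ and radius $\mu/(2G)=\gamma G$. This ball contains the proximal points of $w$ for both functions, so these points coincide. Consequently $\psi_\gamma(w)$ and $\nabla\psi_\gamma(w)$ depend only on the symbols that have been read. The unread symbols thus remain independent of everything the method has seen.

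Each reading has probability at least $1/(2m)$ of revealing a piece whose value at $w$ equals the current largest score. Once this happens, each sequence is read at most once more during the call. So a call reads at most $2m+k\le3m$ symbols on average. By Wald's identity, it makes at most $3$ new pieces known on average.

\smallskip\noindent
\emph{Conclusion.} We treat the output as one more call, at the point $\hat w$. If the output is an $\eps$-minimizer, then $\psi(\hat w)\le-3\eps+\mu/4<0$, so all final scores are negative. By \eqref{eq:score}, every piece with $\mu T_{ij}\le\lambda_{ij}$ is then known. Since $\E[\mu T_{ij}]=j\eps\le\lambda_{ij}/4$, this inequality holds with probability at least $3/4$. The method also succeeds with probability at least $3/4$, so each piece ends up known with probability at least $1/2$. Hence $3(n+1)\ge\frac12\sum_iJ_i\ge m/2$.
\end{proof}

\section{A pathological example for single-use methods}

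We now construct a problem in which the useful gradients can be seen only from inside a thin tube around a random subspace. The noise hides the orientation of the tube, so a single-use method must locate the tube again whenever it moves in a new direction. \\

\noindent
Let $d$ be large and let $K$ be an integer with $2\le K\le d^{3/16}$. Set $k:=\lceil10^5K^4\log d\rceil\le d/2$, $m:=d-k$, and
\[
\Delta:=\frac1{4K^{3/2}},\qquad\eps:=\frac{K\Delta}2,\qquad\vartheta:=\frac1{32K^2}\le\frac\Delta2,\qquad\rho:=16K,\qquad G:=10\rho\sqrt m.
\]
Let $e_1,\dots,e_K$ be a uniformly random orthonormal family in $\R^k$. Independently, let $M\in\R^{m\times k}$ have independent $\mathcal N(0,\rho^2)$ entries, and denote its rows by $M_i$. For $(x,u)\in\R^m\times\R^k$ we define
\begin{equation}\label{eq:tube}
f(x,u):=\max\Big\{\max_{i\le m}\abs{Gx_i-\ip{M_i}{u}},\ \ \max_{j\le K}\big(\ip{e_j}{u}+(2K-j)\Delta\big),\ \ 3\norm u-2\Big\}.
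\end{equation}
This is a maximum of $2m$ linear \emph{tube pieces}, $K$ affine \emph{chain pieces}, and a \emph{wall}. We take $\varphi=0$, start at the origin, and use the losses
\[
(x,u)\mapsto f(x,u)+\ip{\xi}{u},\qquad\xi\sim\mathcal N(0,K\rho^2I_k).
\]
The oracle differentiates the first maximal piece in a fixed order. Its variance is $kK\rho^2=2^{14}kK^4\eps^2$.

\begin{proposition}[Properties of the example]\label{prop:example}
For large $d$, we have $\min f=0$ and, with probability at least $0.98$, conditions {\rm(A1)} and {\rm(A3)} hold with $R=1$, $\nu=0$ and $S=d^2\eps I$.
\end{proposition}

\begin{proof}
Clearly $f\ge0$. Let $u_\star:=-2K\Delta\sum_je_j$, so that $\norm{u_\star}=1/2$. Then $f(Mu_\star/G,u_\star)=0$. By Markov's inequality applied to the squares, each of the bounds $\norm{Mu_\star}/G\le1/2$ and $\norm M_F\le10\rho\sqrt{mk}$ holds with probability at least $0.99$. The first gives (A1). Under the second, $f$ is $320Kd$-Lipschitz, and $640Kd\le d^2\eps$ for large $d$.
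\end{proof}

\noindent
For $1\le j<K$, let $(x^j,u^j)$ be the point of the first call that is answered with a chain piece of index larger than $j$, if there is such a call.

\begin{lemma}[A successful method must follow the tube]\label{lem:chain}
Let $d$ be large and consider a method that makes $n\le d^2$ calls. Outside an event of probability $0.01$, the following holds. If the output is an $\eps$-minimizer, then $(x^j,u^j)$ exists for every $1\le j<K$, and
\begin{gather}
\abs{\ip{e_j}{u^j}}\ge\Delta/2,\qquad(\forall\,l>j)\quad\abs{\ip{e_l}{u^j}}\le\vartheta,\label{eq:triangular}\\
(\forall\,i\le m)\qquad\abs{Gx_i^j-\ip{M_i}{u^j}}\le4\eps.\label{eq:inside}
\end{gather}
\end{lemma}

\begin{proof}
Let run $j$ be the run of the method when the chain pieces of index larger than $j$ are removed from \eqref{eq:tube}, with the same samples and the same internal randomness. Given $e_1,\dots,e_j$ and run $j$, each $e_l$ with $l>j$ is uniform on the unit sphere of a subspace of dimension at least $k/2$. If $(x,u)$ is a query or the output of run $j$, and $\norm u\le2$, the standard bound for spherical caps gives
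\[
\Prob\big(\abs{\ip{e_l}{u}}>\vartheta\big)\le2e^{-k\vartheta^2/16}\le2d^{-6}.
\]
There are at most $K^2(n+1)$ such events. With probability at least $0.99$ none of them occurs, and we assume this from now on.

The true run makes the same queries as run $j$, up to and including $(x^j,u^j)$. If $(x^{K-1},u^{K-1})$ does not exist, the output $(x,u)$ is that of run $K-1$. Then either $\norm u>2$ and $f(x,u)>4$, or $f(x,u)\ge K\Delta-\vartheta>\eps$. So all the points $(x^j,u^j)$ exist when the method succeeds.

The wall exceeds every chain piece when $\norm u>2$. Hence $\norm{u^j}\le2$, which gives the second part of \eqref{eq:triangular}. It follows that $f(x^j,u^j)\le\vartheta+(2K-j-1)\Delta\le4\eps$, and this gives \eqref{eq:inside}. Comparing with the $j$th chain piece gives $\ip{e_j}{u^j}\le\vartheta-\Delta\le-\Delta/2$.
\end{proof}

\begin{theorem}[Failure of every single-use method]\label{thm:single}
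There are absolute constants $c,C>0$ with the following property. Let $d\ge C$, and let $R,\eps,\sigma>0$ be such that $\Lambda:=\sigma^2R^2/\eps^2\in[C\log d,\,d^{3/2}]$. Then every single-use method that solves $\mathcal P\big((d^2\eps/R)I,0,\sigma,R\big)$ with at most $n$ calls satisfies
\[
n\ge c\,\frac{d\,\Lambda^{1/8}}{(\log d)^{9/8}}.
\]
\end{theorem}

\begin{proof}
We may assume that the method makes exactly $n\le d^2$ calls. Let $K$ be the largest integer such that $2^{14}kK^4\le\Lambda$, where $k$ depends on $K$ as above. Then $2\le K\le d^{3/16}$ and $K\ge c(\Lambda/\log d)^{1/8}$. After rescaling the variable and the objective, $R=1$ and $\eps=K\Delta/2$. We run the method on \eqref{eq:tube}. By Proposition~\ref{prop:example} and Lemma~\ref{lem:chain}, the points $(x^j,u^j)$ exist and satisfy \eqref{eq:triangular} and \eqref{eq:inside} with probability at least $1/2$.

Let $Y$ consist of $e_1,\dots,e_K$, the components of the rows $M_i$ orthogonal to these vectors, and the internal randomness of the method. The vectors $Z_i:=(\ip{M_i}{e_l}/\rho)_{l\le K}$ are independent standard Gaussians, independent of $Y$. Write $Z:=(Z_i)_{i\le m}$. Let $\mathcal T$ record, for every call, the selected piece and the noisy gradient. Each piece is positively homogeneous up to a known constant, so $\mathcal T$ and $Y$ also determine the returned loss values and all the queries. We bound the mutual information $I(Z;\mathcal T\mid Y)$ from both sides.

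\smallskip\noindent
\emph{Each call carries little information.} The selected piece contributes at most $\log(2m+K+1)$. Given this piece, the past and $Y$, the noisy gradient depends on $Z$ only if the piece is a tube piece, say of row $i$. It then does so through a shift of norm $\rho\norm{Z_i}$ in the mean of a fresh $\mathcal N(0,K\rho^2I_k)$ variable. Comparing with the unshifted Gaussian bounds its contribution by $\E\max_i\norm{Z_i}^2/(2K)$. Since $\E\exp(\norm{Z_i}^2/4)=2^{K/2}$, we have $\E\max_i\norm{Z_i}^2\le2K+4\log d$. For large $d$, the chain rule yields
\begin{equation}\label{eq:info}
I(Z;\mathcal T\mid Y)\le3n\log d.
\end{equation}

\noindent
\emph{Following the tube requires much information.} Fix $(\mathcal T,Y)$ such that the points $(x^j,u^j)$ exist and satisfy \eqref{eq:triangular}. Set $a_j:=\frac{\rho}{4\eps}(\ip{e_l}{u^j})_{l\le K}\in\R^K$. Since $\rho/(4\eps)=32K^{3/2}$, we have $\abs{(a_j)_j}\ge4$, and $\abs{(a_j)_l}\le K^{-1/2}$ for $l>j$. Condition \eqref{eq:inside} says that $Z$ belongs to
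\[
\mathcal B(\mathcal T,Y):=\big\{(z_i)_{i\le m}\ \big|\ (\forall\,i\le m)(\forall\,j<K)\ \ \abs{\ip{z_i}{a_j}-b_{ij}}\le1\big\},
\]
for some numbers $b_{ij}$ determined by $(\mathcal T,Y)$. For all other values of $(\mathcal T,Y)$ we set $\mathcal B(\mathcal T,Y):=\varnothing$.

Let $V_j:=I+\sum_{l\le j}a_la_l^\top$. Then $(V_{j-1})_{jj}\le2$, and the Cauchy--Schwarz inequality gives $\norm{a_j}_{V_{j-1}^{-1}}^2\ge16/2=8$. Hence $\det V_{K-1}\ge9^{K-1}$. A standard Gaussian vector $z$ satisfies the $K-1$ constraints of row $i$ with probability at most
\[
e^{\frac{K-1}2}\,\E\exp\Big(-\frac12\sum_{j<K}(\ip z{a_j}-b_{ij})^2\Big)\le e^{\frac{K-1}2}(\det V_{K-1})^{-1/2}\le e^{-\frac{K-1}2}.
\]
So $\mathcal B(\mathcal T,Y)$ always has Gaussian measure at most $e^{-m(K-1)/2}$. The event $Z\in\mathcal B(\mathcal T,Y)$ would have at most this probability if $Z$ were independent of $(\mathcal T,Y)$, whereas its true probability is at least $1/2$. The data-processing inequality for relative entropy therefore gives
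\[
I(Z;\mathcal T\mid Y)=I\big(Z;(\mathcal T,Y)\big)\ge\frac{m(K-1)}4-\log2\ge\frac{dK}{16}-\log2.
\]
Together with \eqref{eq:info}, this gives $n\ge c\,dK/\log d$.
\end{proof}

\begin{corollary}[One evaluation against two]
For large $d$ and $\sigma^2R^2/\eps^2=d$, the class in Theorem~\ref{thm:single} is solved with $\bigO(d\log d)$ calls by a method that evaluates each sample at most twice, while every single-use method needs $\Omega((d/\log d)^{9/8})$ calls.
\end{corollary}

\begin{proof}
Combine Corollary~\ref{cor:explicit}, where now $T=d^4$, with Theorem~\ref{thm:single}.
\end{proof}

\section{Discussion: why the same sample?}

Enlarging the metric has a price in the potential, and this price depends on the unknown minimizer. For our rule it equals $\frac\kappa2\abs{\ip{\tilde y}{x_\star-z^+}}$. It is paid by the last term of \eqref{eq:two}, which measures how far the maximum of two linearizations lies above one of them. Both linearizations belong to one convex loss, so the inequality holds for each sample separately, and the remaining sampling error has mean zero. With two different samples, the absolute value would turn the noise into a bias. \\

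\noindent
Theorem~\ref{thm:single} shows that this difficulty is not an artifact of the proof. The example of \citet{source} uses a fixed affine term, which every gradient difference removes. In \eqref{eq:tube} the affine term is drawn anew with each sample, and a difference removes it only if both gradients come from the same sample. The lower bound applies to any accumulation of gradients, gradient mappings or successive differences computed from fresh samples, with any metric, momentum or batch size. \\

\noindent
Some questions remain open. The separation is proved only for $\nu=0$, and we do not claim that the exponent $1/8$ is sharp. The method takes $R$ and $\eps$ as inputs, and its guarantee holds with constant probability. It also stores up to $n$ vectors and solves proximal subproblems in a nondiagonal geometry, so its iterations are much more expensive than those of diagonal AdaGrad.

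\section{Conclusion}

For composite problems with convex losses and bounded gradient variance, the optimal number of gradients is of order $N+\sigma^2R^2/\eps^2$, for every H\"older exponent and every smoothness matrix. One method attains this bound without knowing the exponent, the matrix or the variance. It accumulates differences of two gradients of the same sample, and discards a difference once the iterate has moved far along it. No method that evaluates each sample only once attains the bound on all these classes.

\end{document}
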